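# Nearsightedness and Learning of Gapped Continuum Coulomb Systems with Bounded Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a form of Kohn's nearsightedness principle for the many-electron Schrödinger operator in $\mathbb R^3$, with point nuclei and the exact Coulomb interaction. We assume a simple ground state with a spectral gap, and uniform local bounds on the nuclear charge and on the averaged electrostatic potential. Then the linear response of the density in a ball of radius $R_0$, to a potential that is constant on the concentric ball of radius $R$, decays as an inverse power of $\log(R/R_0)$. The perturbation is measured by the square sum of its field, and the bound is independent of the number of electrons. Density correlations obey the same bound. We apply this to learning force fields, for nuclei with a fixed smooth charge profile. If configurations are drawn from a strongly log-concave law on a convex set where the assumptions hold, then all $n$ Born–Oppenheimer forces can be learned from $\mathcal O(\log n)$ samples. The dependence on the error is doubly exponential.

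## 1 Introduction

Machine-learned force fields and linear-scaling electronic structure methods share a premise: local properties of a large molecule are determined by their surroundings. Kohn called this *nearsightedness* [7, 8]. For actual electrons it is far from obvious, because the Coulomb interaction is instantaneous and not summable.

The same premise underlies the rigorous theory of learning ground states. Following Huang et al. [3], it was shown that $\mathcal O(\log n)$ samples suffice for gapped short-range lattice systems [4, 5], and constantly many for a known observable [6]. Šmíd and Bondesan [1], motivated by quantum chemistry, reached interactions decaying with exponent $\alpha>2D$ in dimension $D$. They left the Coulomb case open [1, 2].

Rigorous locality results for electronic structure concern independent electrons and tight binding [8, 9], Thomas–Fermi–von Weizsäcker theory [10] and reduced Hartree–Fock theory [11]. For interacting gapped systems, the general theorems concern lattices and need $\alpha>D$ or more [12–15], unless the interaction terms commute [16]. The Lieb–Robinson bounds for continuum fermions in [17, 18] need an ultraviolet cutoff. The Hamiltonian of quantum chemistry has $\alpha=1$ and $D=3$, singular interactions, and no bound on the speed or local number of particles.

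In this work we treat that Hamiltonian directly. Under the assumptions (H1)–(H3) of Section 2.1, our contributions are as follows.

- We prove a light cone, independent of system size, for a local kick applied to the ground state.
- We deduce nearsightedness of the density and decay of density correlations. To our knowledge, neither was previously derived from a spectral gap for the exact Coulomb Hamiltonian.
- For smooth nuclear charges we prove locality of the force constants, and a logarithmic sample complexity for forces under strongly log-concave laws.

### 1.1 Summary of main results

#### 1.1.1 Machine learning algorithm

We use the discretisation features of [1, 4]. For each nucleus, the learner keeps the displacements of the nuclei within a fixed distance, places them in a cell of a grid, and fits one force per cell by least squares. The algorithm is standard. What has to be proved is that the distance need not grow with the molecule.

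#### 1.1.2 Theoretical guarantees

**Theorem 1.1** (Theorem 2.2, informal). *Assume a simple gapped ground state, with locally bounded nuclear charge and averaged electrostatic potential. The density response and the density correlations between the inside of $B_{R_0}$ and the outside of $B_R$ are $\mathcal O(\log^{-\theta}(R/R_0))$, per unit square-summed field. Here $\theta>0$ is an absolute constant.*

**Theorem 1.2** (Theorem 3.1, informal). *For smooth nuclear charges, let these assumptions hold on a convex set of configurations carrying a strongly log-concave law. Then $\log(n)\exp\exp(\epsilon^{-\mathcal O(1)})$ samples suffice to learn every force to mean squared error $\epsilon$.*

*Proof strategy.* We replace the Schrödinger evolution by a Lindblad evolution in which fast electrons are absorbed. Absorption has two effects. It imposes a speed limit without changing the dispersion relation. It also lets us bound the *squared* error of the replacement by a sum of local expectation values.

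The cusps of the wave function leave it just under $5/2$ derivatives. In a ball of radius $r$, this is enough to pay for a speed limit $r^{0.96}$ and for removing the Coulomb singularity below distance $r^{-1.55}$.

At large distances, the gap forces the smoothed charge in a ball of radius $\ell$ to have variance $\mathcal O(\ell)$. Its Coulomb energy therefore fluctuates by $\mathcal O(1)$ and can be truncated. An induction over length scales gives a light cone for the modified evolution, and the gap converts the light cone into a static bound.

Several ingredients are known. Bounds on charge fluctuations from a gap appear in [19], and concentration from a Poincaré inequality in [20]. We use the exponential weights of [21, 22] and the Coulomb decomposition of [23]. Truncating rare configurations follows work on bosons [24]. Light cones for Lindbladians and inductions over interaction ranges appear in [25, 26], and the passage from commutators to correlations follows [12]. The absorption is analogous to spectral viscosity [27].

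### 1.2 Outline of the paper

Section 2 states the light cone and derives nearsightedness from it. Section 3 proves the learning guarantee. The light cone is proved in the appendices: Appendix A gives estimates on low-energy states, Appendix B constructs the absorbing evolution, and Appendix C proves its Lieb–Robinson bound.

## 2 Quantum information bounds

### 2.1 Setup and notation

On $\bigwedge^{N_{\rm e}}L^2(\mathbb R^3;\mathbb C^2)$, with domain $H^2$, let
$$H=\sum_{i}\big(-\Delta_i+v(y_i)\big)+\sum_{i<j}\frac1{|y_i-y_j|},\qquad v=v_0-m*|\cdot|^{-1}.$$
The nuclear charge $m$ is a finite positive measure of compact support, so point nuclei are allowed. We write $B(y,R)$ for an open ball and $B_R=B(0,R)$. We make three assumptions.

- **(H1)** $m(B(y,1))\le K$ for all $y$, and $|v_0|,|\nabla v_0|\le K$.
- **(H2)** $H$ has a normalised ground state $\psi$ of energy $E$, and $A:=H-E\ge\gamma(1-|\psi\rangle\langle\psi|)$ with $\gamma>0$.
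- **(H3)** With $\rho_\psi$ the electron density, the electrostatic potential $\Phi=(\rho_\psi-m)*|\cdot|^{-1}$ satisfies $\int_{B(y,1)}|\Phi|\le K$ for all $y$.

Assumption (H3) excludes voltages that grow with the sample. It concerns the mean field of one state and assumes no decay. Testing $-\Delta\Phi=4\pi(\rho_\psi-m)$ against a bump function gives
$$\int_{B(y,1)}\rho_\psi\le C.\tag{1}$$
Constants $C,c>0$ depend only on $K$ and $\gamma$. Since $H$ commutes with complex conjugation, we take $\psi$ real. We write $A[w]$ for the quadratic form of $A$.

For a real Lipschitz function $f$ on $\mathbb R^3$, define
$$\hat\rho(f)=\sum_if(y_i),\qquad \delta\rho(f)=\hat\rho(f)-\int f\rho_\psi,\qquad \|f\|_*^2=\sum_{k\in\mathbb Z^3}\ \operatorname*{ess\,sup}_{k+[0,1)^3}|\nabla f|^2 .$$
The static response and the covariance are
$$\mathcal R(g,f)=-2\langle\delta\rho(g)\psi,A^{-1}\delta\rho(f)\psi\rangle,\qquad \mathcal C(g,f)=\langle\delta\rho(g)\psi,\delta\rho(f)\psi\rangle .$$
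For bounded $f$ and $g$, $\mathcal R(g,f)$ is the derivative of $\int g\rho_\psi$ under the change $v\to v+sf$, at $s=0$.

Observables are bounded even operators on fermionic Fock space $\mathcal F$. For $X\subset\mathbb R^3$ we have $\mathcal F=\mathcal F_X\otimes\mathcal F_{X^c}$. An observable is *supported outside $X$* if it has the form $1\otimes O'$.

### 2.2 Dependency of the density on the external potential

**Proposition 2.1** (Light cone). *Assume (H1)–(H3). There are an absolute constant $C_1$ and $T_0=T_0(K,\gamma)$ with the following property. Let $T\ge T_0$, $R_0\ge1$ and $\log(R/R_0)\ge T^{C_1}$. Let $g$ vanish outside $B_{R_0}$, with $\|g\|_*\le1$, and put $\psi_{s,t}=e^{-itA}e^{-is\delta\rho(g)}\psi$. Then*
$$|\langle\psi_{s,t},O\psi_{s,t}\rangle-\langle\psi,O\psi\rangle|\le CT^{-1/2}\|O\|$$
*for all $|s|\le1$, $0\le t\le T$ and observables $O$ supported outside $B_R$.*

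The proof is completed in Appendix C.4. Our main theorem follows from it.

**Theorem 2.2** (Nearsightedness). *Assume (H1)–(H3), and let $R_0\ge1$ and $R\ge2R_0$. If $g$ vanishes outside $B_{R_0}$ and $f$ is constant on $B_R$, then*
$$|\mathcal R(g,f)|+|\mathcal C(g,f)|\le \frac{C\,\|g\|_*\|f\|_*}{\log^{\theta}(R/R_0)},$$
*where $\theta>0$ is absolute and $C$ depends only on $K$ and $\gamma$.*

*Proof.* Without any condition on the supports, Lemma A.1(a) and the gap give
$$|\mathcal R(g,f)|+|\mathcal C(g,f)|\le C\|g\|_*\|f\|_*.\tag{2}$$
We may therefore assume $T:=\log^{1/C_1}(R/R_0)\ge T_0$. Normalise $\|g\|_*=\|f\|_*=1$, and subtract a constant so that $f=0$ on $B_R$.

Put $G=\delta\rho(g)$ and $U=\delta\rho(f)$, and let $\mu$ be the spectral measure of $A$ between $U\psi$ and $G\psi$. It is real and supported in $[\gamma,\infty)$. By Lemma A.1(a), $\int(1+z)\,d|\mu|(z)\le C$. We first bound
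$$S(t)=\int\sin(tz)\,d\mu(z)=-\operatorname{Im}\langle U\psi,e^{-itA}G\psi\rangle .$$

Let $U_M$ be $U$ clipped to $[-M,M]$. It is supported outside $B_R$. By Proposition 2.1, the function $F(s)=\langle\psi_{s,t},U_M\psi_{s,t}\rangle$ satisfies $|F(s)-F(0)|\le CMT^{-1/2}$. Also $|F''|\le CM$, because $\|G^2\psi\|\le C$. Taking $s=T^{-1/4}$ gives
$$2|\operatorname{Im}\langle U_M\psi,e^{-itA}G\psi\rangle|=|F'(0)|\le CMT^{-1/4}.$$
Moreover $\|(U-U_M)\psi\|\le\|U^2\psi\|/M$. With $M=T^{1/8}$ we obtain $|S(t)|\le CT^{-1/8}$ for $0\le t\le T$. For all $t\ge0$ we also have $|S(t)|\le C\min(1,t)$.

For $z\ge\gamma$,
$$\int_0^\infty e^{-\varepsilon t}\sin(tz)\,dt=\frac1z+\mathcal O(\varepsilon^2),\qquad \frac2\pi\int_0^\infty e^{-\varepsilon t}\frac{\sin(tz)}t\,dt=1+\mathcal O(\varepsilon).$$
Integrate against $\mu$ with $\varepsilon=T^{-1/24}$. This gives $|\mathcal R|+|\mathcal C|\le CT^{-1/24}$. ∎

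If (H1)–(H3) hold for $v+sf$ throughout $0\le s\le1$, integration in $s$ gives the same bound for the full change of $\int g\rho_\psi$.

### 2.3 Dependency of forces on nuclear positions

Fix a radial probability density $\varsigma\in C_c^\infty(B_1)$. Here and in Section 3, constants may also depend on $\varsigma$. Take reference positions $X_1,\dots,X_n$, at most $K$ in any unit ball, and charges $0<Z_I\le K$. For $x\in[-1,1]^{3n}$ set $v_0=0$ and
$$m=\sum_IZ_I\,\varsigma(\cdot-X_I-x_I).$$
The electron–electron interaction is unchanged. Let $\mathcal E(x)$ be the ground state energy plus the repulsion between distinct nuclei. The forces are $F_I=-\nabla_{x_I}\mathcal E$.

**Corollary 2.3.** *At every $x$ where (H1)–(H3) hold, $|F_I|\le C$ and $\sum_J|\nabla_{x_J}F_I|^2\le C$. For $R\ge2$,*
$$\sum_{J:\,|X_J-X_I|>R}|\nabla_{x_J}F_I|^2\le C\log^{-2\theta}R .$$

*Proof.* Put $g_I=\nabla_{x_I}v$. By second-order perturbation theory, for $J\ne I$,
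$$-\nabla_{x_J}F_I=\mathcal R(g_I,g_J)+\mathcal O\big((1+|X_I-X_J|)^{-3}\big).$$
The last term is the nuclear repulsion, and it satisfies the claimed bounds. The force itself, and the additional term arising when $J=I$, are derivatives of $Z_I\,\varsigma*\Phi$ up to a bounded self-interaction. They are bounded by (H3).

For a unit vector $h\in\mathbb R^{3n}$ let $f_h=\sum_Jh_J\cdot g_J$. Then $\nabla f_h$ is a bounded Fourier multiplier applied to $\sum_JZ_Jh_J\,\varsigma(\cdot-X_J-x_J)$, whose $H^2$ norm is at most $C$. Sobolev embedding on each unit cube gives $\|f_h\|_*\le C$. The bound on the full sum now follows from (2) by duality.

For the tail, take $R$ large, let $h$ be supported on the distant nuclei, and put the origin at $X_I$. Let $\xi$ be a smooth cutoff equal to $1$ on $B_1$ and to $0$ outside $B_2$. Define
$$g=g_I\,\xi(\cdot/R^{1/4}),\qquad f=\big(f_h-f_h(0)\big)\big(1-\xi(\cdot/R^{1/2})\big).$$
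The dipolar decay of $g_I$ gives $\|g_I-g\|_*\le CR^{-3/8}$. By Cauchy–Schwarz, $|\nabla f_h|\le CR^{-3/2}$ on $B_{2\sqrt R}$, so $\|f_h-f\|_*\le CR^{-3/4}$. Apply Theorem 2.2 to $(g,f)$ and (2) to the remainders, and take the supremum over $h$. ∎

## 3 Machine learning model and sample complexity bounds

Let $\Omega\subset[-1,1]^{3n}$ be convex with non-empty interior. Let $\mathcal D$ have density proportional to $e^{-W}$ on $\Omega$, where $W(x)-|x|^2/(2K)$ is convex. Strong correlations between nuclei are allowed. We do not require $\Omega$ to be a cube, since coherent displacements can polarise a large crystal and violate (H3).

The data are $N$ independent samples $x^{(i)}\sim\mathcal D$, each labelled with all forces to accuracy $\sqrt\epsilon$.

**Theorem 3.1.** *In the setting of Section 2.3, assume that (H1)–(H3) hold on $\Omega$ with fixed $K$ and $\gamma$. For $\epsilon,\delta\in(0,1/2)$,*
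$$N=\exp\exp(\epsilon^{-C})\,\log(n/\delta)$$
*samples suffice to learn predictors $\hat F_I$ such that, with probability at least $1-\delta$,*
$$\mathbb E_{x\sim\mathcal D}|\hat F_I(x)-F_I(x)|^2\le C\epsilon\qquad\text{for all }I.$$
*Each $\hat F_I$ depends only on the nuclei within distance $\exp(\epsilon^{-C})$ of $X_I$. The learner does not need to know $\mathcal D$.*

*Proof.* Take $R=\exp(\epsilon^{-1/(2\theta)})$ and fix a component $F$ of $F_I$. Let $x_S$ collect the $p\le CR^3$ coordinates of the nuclei within distance $R$ of $X_I$. Partition $[-1,1]^p$ into $\mathcal N\le(Cp/\epsilon)^{p/2}$ cubes of diameter at most $\sqrt\epsilon$.

We use the Brascamp–Lieb inequality [28]. For a density proportional to $e^{-W'}$ on a convex set, with $W'(x)-\frac12x\cdot\Sigma^{-1}x$ convex and $\Sigma>0$, it states that $\operatorname{Var}F\le\mathbb E\,\nabla F\cdot\Sigma\nabla F$.

Condition $\mathcal D$ on $x_S$ lying in a cube with centre $x^\circ$, and multiply the density by $e^{-|x_S-x^\circ|^2/\epsilon}\in[e^{-1},1]$. This changes variances by at most a factor $e$. The inequality and Corollary 2.3 give
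$$\operatorname{Var}(F\mid\text{cube})\le e\,\sup_\Omega\big(\epsilon|\nabla_SF|^2+K|\nabla_{S^c}F|^2\big)\le C\epsilon .$$

Consider the functions that are constant on each cube, with values in $\sqrt\epsilon\,\mathbb Z\cap[-C,C]$. This class has at most $(C/\epsilon)^{\mathcal N}$ members, and one of them has mean squared error at most $C\epsilon$.

By Hoeffding's inequality and a union bound, $C\epsilon^{-2}\big(\mathcal N\log(C/\epsilon)+\log(n/\delta)\big)$ samples make empirical and true errors agree to within $\epsilon$, for all members and all $3n$ force components. The label errors change empirical root mean square errors by at most $\sqrt\epsilon$. Hence the least-squares member has error at most $C\epsilon$. It is found by rounding the mean label in each cube. ∎

## 4 Conclusions and outlook

We have shown that a gap, together with local bounds on nuclear charge and electrostatic potential, makes the exact many-electron ground state nearsighted. Under the hypotheses of Theorem 3.1, this gives the logarithmic sample complexity for Coulomb interactions that was asked about in [1].

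The logarithmic rate comes from the method, and we expect a power of $R_0/R$ to hold. Theorem 2.2 allows point nuclei, but our results on forces do not, because displacing a point charge gives a perturbation with $\|f\|_*=\infty$. The gap is a hypothesis, so we say nothing about metals. It would also be interesting to know whether (H3) follows from the other assumptions for neutral systems.

## Appendix A. Properties of low-energy states

In the appendices, $T$ is sufficiently large depending on $K$ and $\gamma$, and the exponents in $T^{\mathcal O(1)}$ are absolute. With $g$ as in Proposition 2.1, we call
$$u(t)=e^{-(1/T+it)A}e^{-is\delta\rho(g)}\psi,\qquad 0\le t\le T,\quad|s|\le1,$$
a *probe state*. The choice $s=0$ gives $\psi$.

### A.1 Concentration of charge

**Lemma A.1.** *Let $\|f\|_*\le1$.*

*(a) $A[\delta\rho(f)\psi]+A[e^{-i\delta\rho(f)}\psi]+\|\delta\rho(f)^2\psi\|\le C$.*

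*(b) For every probe state $u$ and $j=0,1,2$,*
$$\big\|\exp\big(cT^{-2}|\delta\rho(f)|^{1/2}\big)A^ju\big\|\le CT^2 .$$

*Proof.* Probabilities refer to $|\psi|^2$, and unbounded multipliers are handled by truncation. Since $\psi$ is real and $A\psi=0$, every symmetric Lipschitz $F$ satisfies $A[F\psi]=\mathbb E|\nabla F|^2$. Hence
$$\operatorname{Var}F\le\gamma^{-1}\,\mathbb E|\nabla F|^2.\tag{3}$$

*Distance to a likely set.* Let $\mathcal G\subset\mathbb R^{3N_{\rm e}}$ be closed and symmetric, with probability at least $1/2$. Let $d$ be the Euclidean distance to $\mathcal G$. The function $F=e^{\beta d}-1$ vanishes on $\mathcal G$, so
$$\mathbb EF^2\le2\operatorname{Var}F\le2\beta^2\gamma^{-1}\,\mathbb E(F+1)^2.$$
Thus $\|e^{\beta d}\psi\|\le2$ whenever $\beta^2\le\gamma/8$.

*Propagation.* For $w$ in the form domain, put $\mathsf j=\operatorname{Im}\langle w\nabla d,\nabla w\rangle$. Positivity of $A[e^{i\alpha d}w]$ for all real $\alpha$ gives $\mathsf j^2\le A[w]\,\|w\|^2$. For $\operatorname{Re}\zeta>0$ and $w=e^{\beta d}e^{-\sigma\zeta A}w_0$, it follows that
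$$\partial_\sigma\|w\|^2=-2\operatorname{Re}\Big[\zeta\big(A[w]-\beta^2\|w\nabla d\|^2+2i\beta\mathsf j\big)\Big]\le\frac{2\beta^2|\zeta|^2}{\operatorname{Re}\zeta}\|w\|^2 .$$
Take $\beta=T^{-2}$, and apply Cauchy's formula on the circle of radius $1/(2T)$ about $\zeta=1/T+it$. This yields $\|e^{\beta d}A^ju\|\le CT^2$.

*Choice of the set.* Let $f_k$ be the essential supremum of $|\nabla f|$ on $k+[0,1)^3$, and define
$$Y^2=\sum_{k,i}f_k^2\,(1+|y_i-k|^2)^{-2}.$$
Then $Y$ is $1$-Lipschitz, $|\nabla\delta\rho(f)|\le4Y$, and $\mathbb EY^2\le C$ by (1). This bounds the first two terms in (a).

By (3) and Chebyshev's inequality, $\mathcal G=\{Y\le C,\ |\delta\rho(f)|\le C\}$ has probability at least $1/2$. Integrating along the segment to a nearest point of $\mathcal G$ gives $|\delta\rho(f)|\le C(1+d)^2$. The remaining claims follow from the two bounds on $e^{\beta d}$. ∎

By (1), the number of electrons in a ball of fixed radius is at most $C(1+|\delta\rho(f)|)$ for some $\|f\|_*\le1$. So the lemma controls local particle numbers too.

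### A.2 Decomposition of the Coulomb kernel

Fix a radial function $0\le\varphi\in C_c^\infty(B_1)$. Write $\varphi_{\ell,z}=\varphi((\cdot-z)/\ell)$ and $d\nu=\ell^{-4}d\ell\,dz$, and set
$$w_{\alpha,\beta}(y-y')=\int_{\alpha<\ell\le\beta}\ell^{-1}\varphi_{\ell,z}(y)\varphi_{\ell,z}(y')\,d\nu=\int_\alpha^\beta(\varphi*\varphi)\Big(\frac{y-y'}\ell\Big)\frac{d\ell}{\ell^2}.$$
By scaling we can normalise $\varphi$ so that $w_{0,\infty}(y)=|y|^{-1}$. The kernel $w_{\alpha,\beta}$ is supported in $B_{2\beta}$ and is bounded by $C/\alpha$. For $\beta\le1$,
$$\|w_{0,\beta}\|_{L^1}\le C\beta^2,\qquad|\widehat{w_{0,\beta}}(p)|\le C(1+p^2)^{-1}.\tag{4}$$
The kernel $w_{1,\infty}$ is smooth and equals $\eta*|\cdot|^{-1}$ for some $\eta\in C_c^\infty$. Hence $w_{1,\infty}*(\rho_\psi-m)=\eta*\Phi$. By (H3), this function and each of its derivatives are bounded.

### A.3 Local regularity

For an $N_{\rm e}$-electron vector $u$, put $\Psi_u(y)=\sqrt{N_{\rm e}}\,u(y,y_2,\dots,y_{N_{\rm e}})$. Sobolev norms refer to $y$ alone, with the $L^2$ norm in all other variables.

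Fix a smooth partition of unity $\chi_k=\chi_0(\cdot-k)$, $k\in\mathbb Z^3$, with $\chi_0$ supported in $B_2$. Define a weight depending only on $y_2,\dots,y_{N_{\rm e}}$:
$$M_k=1+\#\{j\ge2:y_j\in B(k,5)\}+\Big\|\sum_{j\ge2}w_{1,\infty}(\cdot-y_j)-m*w_{1,\infty}\Big\|_{C^1(B(k,3))}.$$

**Lemma A.2.** *Every probe state satisfies $\sup_k\|M_k^2\chi_k\Psi_u\|_{H^{2.45}}\le T^{\mathcal O(1)}$.*

*Proof.* We first show that, for each fixed $p$ and $j\le2$,
$$\|M_k^p\chi_k\Psi_{A^ju}\|_{L^2}\le T^{\mathcal O(1)}.\tag{5}$$
After adding the bounded contribution of electron $1$, the function in the definition of $M_k$ becomes
$$y\mapsto\delta\rho\big(w_{1,\infty}(y-\cdot)\big)+(\eta*\Phi)(y).$$
Its $C^1$ norm on the ball is bounded by its $H^3$ norm there. The kernel $w_{1,\infty}$ and its derivatives have finite $*$-norm. By symmetry, the square of the left side of (5) is bounded by a moment of this $H^3$ norm and of the local particle number, in the vector $A^ju$. Lemma A.1(b) and Minkowski's inequality give (5).

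Let $H'$ be the Hamiltonian of $N_{\rm e}-1$ electrons. Adding a slow electron far away shows that $A'=H'-E+K\ge0$. With $V(y)=v(y)+\sum_{j\ge2}|y-y_j|^{-1}-K-1$, we have
$$(1-\Delta_y+A')\chi_k\Psi_w=\chi_k\Psi_{Aw}-[\Delta_y,\chi_k]\Psi_w-V\chi_k\Psi_w .$$
The operator $A'$ commutes with $\Delta_y$. So the $H^s$ norm of the right side bounds $\|\chi_k\Psi_w\|_{H^{2+s}}$.

For $0\le s<1/2$, (4) gives $w_{0,1}\in H^s$. In three dimensions $H^2\cdot H^s\subset H^s$. Therefore, pointwise in the other variables, every $F$ supported in $B(k,2)$ satisfies
$$\|VF\|_{H^s}\le C_sM_k\|F\|_{H^2}.\tag{6}$$

Write $\mathcal X_s(w)=\sup_k\|\chi_k\Psi_w\|_{H^s}$. For $s=0$ we use, instead of (6), the bound $\|VF\|_{L^2}\le CM_k\|F\|_{H^1}$ from Hardy's inequality. For $s'<s''$, interpolation gives
$$M_k^p\|F\|_{H^{s'}}\le\varepsilon\|F\|_{H^{s''}}+C_\varepsilon M_k^{p'}\|F\|_{L^2},\qquad p'=ps''/(s''-s').$$
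This absorbs the commutator and the potential, and we obtain
$$\mathcal X_{2+s}(w)\le C\mathcal X_s(Aw)+C\sup_k\|M_k^{p'}\chi_k\Psi_w\|_{L^2}.$$
The absorbed quantity is finite, because $w,Aw\in H^2$ and $M_k$ is bounded for each fixed system.

Apply this with $s=0$ and $w=Au$, and then with $s=0.49$ and $w=u$. By (5), $\mathcal X_{2.49}(u)\le T^{\mathcal O(1)}$. One more interpolation inserts the weight $M_k^2$. ∎

## Appendix B. The absorbing evolution

### B.1 Construction

Let $b=T^{C_0}$, with $C_0$ a sufficiently large absolute constant. Fix a radius $r\ge b^{1000}$ and set
$$L=10br,\qquad\tau=b^{-15},\qquad a=r^{-20},\qquad\ell_0=r^{-1.55},$$
$$\Lambda=r^{0.96},\qquad\mu=r^{0.7},\qquad\kappa=r^{-3.1},\qquad\kappa'=\mu\Lambda^{-3}.$$
We also need a sequence of scales,
$$q_0=r^{1.6},\qquad q_{j+1}=q_j^{0.9},\qquad\sigma_j=r/q_j,\qquad\tau_j=q_j^{-0.99}.$$
Let $j_*$ be the last index with $q_j\ge b$, so that $q_{j_*}<b^{10/9}$. Put $\ell_1=\sigma_0/4$. A hat on a one-particle operator denotes its sum over the electrons.

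**An exact decomposition.** Let $\chi$ be a smooth cutoff equal to $1$ on $B_L$ and to $0$ outside $B_{L+1}$, with derivatives bounded uniformly in $L$. Define $\omega=-\nabla\cdot\chi\nabla$ and
$$V_{\rm core}=\sum_i\chi(y_i)W_i,\qquad W_i=\tfrac12\sum_{j\ne i}w_{0,\ell_0}(y_i-y_j)-(m*w_{0,\ell_0})(y_i).$$
Tile space by cubes $Q$ of side $\ell_1$, and set
$$h_Q=\sum_i1_Q(y_i)\chi(y_i)\Big[v_{\rm eff}(y_i)+\tfrac12\sum_{j\ne i}w_{\ell_0,\ell_1}(y_i-y_j)\Big],$$
$$v_{\rm eff}=v_0-m*w_{\ell_0,1}+\eta*\Phi-\tfrac12w_{1,\infty}(0).$$
Note that $|v_{\rm eff}|\le C/\ell_0$.

Let $\mathcal Z$ be the set of pairs $(\ell,z)$ with $\ell>\ell_1$ such that $B(z,\ell)$ meets $B_{L+1}$. Define
$$h_{\ell,z}=\begin{cases}\ell^{-1}\sum_{i<j}\varphi_{\ell,z}(y_i)\varphi_{\ell,z}(y_j),&\ell\le1,\\[2pt](2\ell)^{-1}\delta\rho(\varphi_{\ell,z})^2,&\ell>1.\end{cases}$$
For $\ell>1$, the pair interaction differs from this square by a constant and a one-body potential. On $B_{L+1}$ those potentials integrate to $w_{1,\infty}*\rho_\psi-\frac12w_{1,\infty}(0)$, which is included in $v_{\rm eff}$. Thus, on every sector of Fock space,
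$$H=H_{\rm out}+\hat\omega+V_{\rm core}+\sum_Qh_Q+\int_{\mathcal Z}h_{\ell,z}\,d\nu,\tag{7}$$
where $H_{\rm out}$ acts only on electrons outside $B_{L-1}$.

**Four modifications.** We obtain $\tilde H$ from (7) as follows.

1. *Cut the longest terms.* Let $\xi$ be the cutoff used in Section 2.3. For $\ell>br$, replace $\varphi_{\ell,z}$ by $\varphi_{\ell,z}(1-\xi(\cdot/\varrho))$, where $\varrho=2r$ if $\ell\le bL$ and $\varrho=L$ otherwise. The terms with $\ell>bL$ now act outside $B_L$, and we move them into $H_{\rm out}$.

2. *Clip the remaining terms.* Put $(S_h,q_h)=(\ell_0^{-1},q_0)$ for $h=h_Q$, and $(S_h,q_h)=(\max(1,\ell^{-1}),\max(r/\ell,b))$ for $h=h_{\ell,z}$. Clip each multiplication operator $h$ to $[-S_hq_h^{0.01},S_hq_h^{0.01}]$.

3. *Remove $V_{\rm core}$.*

4. *Discretise $\omega$.* Let $\Pi$ project onto functions constant on the cells of a mesh of size $a$. Let $D_1,D_2,D_3$ be the forward difference quotients with step $a$. Replace $\omega$ by $\omega_a=\sum_iD_i^*\chi_aD_i\Pi$, where $\chi_a$ is multiplication by $\Pi\chi$.

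On each sector of $\mathcal F_{B_{L-1}^c}$, the operator $H_{\rm out}$ is symmetric on $H^2$, because its kinetic coefficient vanishes near the boundary. It commutes with complex conjugation, so it has a self-adjoint extension. We fix one. All other terms of $\tilde H$ are bounded. Hence $\tilde H$ is self-adjoint, and its domain contains every probe state.

**Absorption.** Let $P$ be the average of the translations by $ak$, with $k\in\{0,\dots,\lceil1/(a\Lambda)\rceil-1\}^3$. Let $1_*$ be the indicator of the mesh cells meeting $B_{L+8}$. Define a finite-rank operator $\lambda\ge0$ by
$$\langle F,\lambda F\rangle=\kappa\|1_*\Pi F\|^2+\sum_{i,j=1}^3\Big(\kappa\|1_*D_iD_j\Pi F\|^2+\kappa'\|1_*(1-P)D_iD_j\Pi F\|^2\Big).$$
Write $\lambda=\sum_\alpha|f_\alpha\rangle\langle f_\alpha|$. Let $\mathsf c(f)$ be the annihilation operator, antilinear in $f$, and let $\hat N$ be the number operator. With $J_\alpha=(-1)^{\hat N}\mathsf c(f_\alpha)$, define
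$$\mathcal L(O)=i[\tilde H,O]+\sum_\alpha\big(2J_\alpha^*OJ_\alpha-\{J_\alpha^*J_\alpha,O\}\big),\qquad\mathcal T_t=e^{t\mathcal L}.$$
The maps $\mathcal T_t$ are unital, completely positive and preserve evenness. They are defined by the Dyson series about the evolution generated by $H_{\rm out}$. Differential identities for $\mathcal T_t$ are understood in the corresponding integrated form.

### B.2 Comparison with the true evolution

**Lemma B.1.** *For every probe state, $0\le t'\le\tau$ with $t+t'\le T$, and $\|O\|\le1$,*
$$\big|\langle u(t),\mathcal T_{t'}(O)u(t)\rangle-\langle u(t+t'),Ou(t+t')\rangle\big|\le\tau b^{-0.4}.$$

*Proof.* We show that, for every probe state $u$ and every $N_{\rm e}$-electron vector $e$,
$$\langle u,\hat\lambda u\rangle\le b^{-36},\qquad|\langle e,(\tilde H-H)u\rangle|\le b^{-18}\langle e,\hat\lambda e\rangle^{1/2}+b^{-0.45}\|e\|.\tag{8}$$

*Absorption rate.* We have $\|(1-P)F\|\le C\Lambda^{-0.45}\|F\|_{H^{0.45}}$, and $\Pi$ commutes with $P$ and $D_i$. Summing Lemma A.2 over $CL^3$ centres gives
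$$\langle u,\hat\lambda u\rangle\le T^{\mathcal O(1)}L^3(\kappa+\kappa'\Lambda^{-0.9})\le T^{\mathcal O(1)}b^3r^{-0.044}\le b^{-36}.$$

*Modification 1.* Write $\xi_\varrho=\xi(\cdot/\varrho)$. The change of a term is, up to sign,
$$(2\ell)^{-1}\,\delta\rho(\varphi_{\ell,z}\xi_\varrho)\,\delta\rho\big(\varphi_{\ell,z}(2-\xi_\varrho)\big).$$
The two test functions have $*$-norms at most $C\sqrt\varrho$ and $C\sqrt\ell$. By Lemma A.1, this operator applied to $u$ has norm at most $T^{\mathcal O(1)}\sqrt{\varrho/\ell}$. For $\ell>br$, the $\ell$-marginal of $\nu$ on $\mathcal Z$ is at most $C\,d\ell/\ell$. The total is therefore at most $T^{\mathcal O(1)}b^{-1/2}$.

*Modification 2.* Before clipping, each term satisfies $|h|\le CS_h(1+\delta\rho(f)^2)$ for some $\|f\|_*\le1$. Since $S_h\le q_h$ and $q_h\ge T^{C_0}$, Lemma A.1 bounds its clipping error on $u$ by
$$S_hT^{\mathcal O(1)}\exp\big(-cT^{-2}q_h^{0.0025}\big)\le q_h^{-100}.$$
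There are at most $Cq_0^6$ non-zero terms $h_Q$. The other terms have measure at most $Cq_h^6\,d\ell/\ell$. The total error is at most $b^{-1}$.

*Modification 4.* If $Y(y)$ is a function with values in the $(N_{\rm e}-1)$-electron space, supported in $B(k,3)$, then
$$|\langle\Psi_e,Y\rangle|\le\|e\|\,\|M_k^{1/2}Y\|.\tag{9}$$
Indeed $\|1_{B(k,3)}M_k^{-1/2}\Psi_e\|\le\|e\|$, since $M_k$ is at least the total number of electrons in that ball.

The operator $\omega_a-\omega$ has norm $\mathcal O(1)$ from $H^2$ to $L^2$ and $\mathcal O(a)$ from $H^3$ to $L^2$. So it has norm $\mathcal O(a^{0.45})$ from $H^{2.45}$ to $L^2$. Apply (9) to $Y=(\omega_a-\omega)\chi_k\Psi_u$ and sum over $k$. The result is at most $T^{\mathcal O(1)}L^3a^{0.45}\|e\|\le b^{-1}\|e\|$.

*Modification 3.* We have $\langle e,V_{\rm core}u\rangle=\sum_k\langle\Psi_e,Y_k\rangle$, where $Y_k=\chi W_1\chi_k\Psi_u$. By (4), estimate (6) also holds for $\chi W_1$. Since $1-\Pi$ has norm $\mathcal O(a^{0.45})$ from $H^{0.45}$ to $L^2$, (9) shows that the parts $(1-\Pi)Y_k$ contribute at most $b^{-1}\|e\|$.

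For the parts $\Pi Y_k$ we use the discrete form of the embedding $H^2\subset L^\infty$. It holds uniformly in $a$ for mesh functions:
$$\|F\|^2_{L^\infty(B(k,2))}\le C\int_{B(k,4)}\Big(|F|^2+\sum_{i,j}|D_iD_jF|^2\Big).$$
By (4), $\|Y_k\|_{L^1}\le C\ell_0^2M_k\|\chi_k\Psi_u\|_{H^2}$ pointwise in the other variables. Apply the embedding to $F=\Pi\Psi_e$, and use Cauchy–Schwarz in those variables and in $k$:
$$\sum_k|\langle\Pi\Psi_e,Y_k\rangle|\le T^{\mathcal O(1)}\ell_0^2\kappa^{-1/2}L^{3/2}\langle e,\hat\lambda e\rangle^{1/2}.$$
The prefactor is $T^{\mathcal O(1)}b^{3/2}r^{-0.05}\le b^{-18}$. This proves (8).

*Energy estimate.* Let $\tilde u(t')=e^{-t'(i(\tilde H-E)+\hat\lambda)}u(t)$ and $e(t')=\tilde u(t')-u(t+t')$. Then
$$\dot e=-\big(i(\tilde H-E)+\hat\lambda\big)e-\big(i(\tilde H-H)+\hat\lambda\big)u .$$
With $z=\langle e,\hat\lambda e\rangle^{1/2}$, (8) gives
$$\partial_{t'}\|e\|^2\le-2z^2+4b^{-18}z+2b^{-0.45}\|e\|\le2b^{-36}+2b^{-0.45}\|e\|.$$
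Since $e(0)=0$, we get $\|e\|\le C\tau b^{-0.45}$ for $t'\le\tau$.

Expanding in the jumps shows that the state evolved by the Lindbladian is $|\tilde u\rangle\langle\tilde u|$ plus a positive operator. The trace of that operator is $\|u\|^2-\|\tilde u\|^2\le2\|e\|$. The two expectation values therefore differ by at most $4\|e\|$. ∎

## Appendix C. Lieb–Robinson bound for the absorbing evolution

### C.1 Notation

Let $\mathbb E_X$ be the partial expectation in the vacuum of $\mathcal F_X$. It is a norm-one projection onto the observables supported outside $X$, and $\mathbb E_X\mathbb E_Y=\mathbb E_{X\cup Y}$. Put $[O]_X=\|O-\mathbb E_XO\|$. Then:

- $[O]_{X\cup Y}\le[O]_X+[O]_Y$;
- $[O]_X\le2[O]_Y$ if $X\subset Y$;
- $\|[h,O]\|\le2\|h\|\,[O]_X$ if $h$ is supported in $X$.

The same definitions apply to mutually orthogonal subspaces of the one-particle space.

We assign a *level* to each clipped term. The terms $h_Q$ have level $0$. The term $h_{\ell,z}$ has the least level $j\in\{1,\dots,j_*\}$ with $\ell\le\sigma_j$, or level $j_*+1$ if there is none. A term of level $j\le j_*$ is supported in a ball of radius $\sigma_j$. The *total norm* of a family of terms is the sum, or $\nu$-integral, of their norms.

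Let $G_j$ be the supremum, over balls of radius $2\sigma_j$, of the total norm of the level-$j$ terms meeting the ball. Then
$$G_0\tau_0\le Cr^{1.55+0.016-1.584}=Cr^{-0.018}.$$
For $1\le j\le j_*$, the relevant terms have measure at most $C(\sigma_j/\sigma_{j-1})^3=Cq_{j-1}^{0.3}$. Since $r\ge q_{j-1}^{5/8}$, their norms are at most $Cq_{j-1}^{3/8+0.01}$. Also $\tau_j=q_{j-1}^{-0.891}$. In all cases,
$$4G_j\tau_j\le\tfrac12.\tag{10}$$
The terms of level $j_*+1$ have measure at most $C(L/\sigma_{j_*})^3\le Cb^{19/3}$ and norms at most $b^{0.02}$. Their total norm is at most $b^7$.

We consider all semigroups obtained from $\mathcal T$ by deleting some clipped terms. Such a semigroup is *$j$-clean* in a ball if the ball lies in $B_{L-1}$ and meets the support of no remaining term of level at least $j$.

If $\mathcal S'$ is obtained from $\mathcal S$ by deleting terms with sum $h$, Duhamel's formula gives
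$$[\mathcal S_tO]_X\le[\mathcal S'_tO]_X+2\int_0^t\|[h,\mathcal S_{t'}O]\|\,dt'.\tag{11}$$

Put $\epsilon_j=\exp(-q_j^{0.0005})$ and $\sigma_j'=\sigma_jq_j^{0.001}/4$. For $0\le j\le j_*$ we prove the following two statements, for all $y$, all $\|O\|\le1$ and all $t\le\tau_j$.

**(P$_j$)** If $\mathcal S$ is $j$-clean in $B(y,2\sigma_j)$ and $O$ is supported outside this ball, then $[\mathcal S_tO]_{B(y,\sigma_j)}\le\epsilon_j$.

**(Q$_j$)** If $\mathcal S$ is $(j+1)$-clean in $B(y,\sigma'_j)$ and $O$ is supported outside this ball, then $[\mathcal S_tO]_{B(y,\sigma_j)}\le3\epsilon_j$.

### C.2 The speed limit

**Lemma C.1.** *(P$_0$) holds.*

*Proof.* Let $\Xi$ be the translation-invariant operator obtained from $i\omega_a+\lambda$ by replacing $\chi_a$ and $1_*$ by $1$. The two operators agree on functions supported in $B_{L-1}$. The range of $\Xi$ is at most $C/\Lambda$, which is much smaller than $\sigma_0$, and $\|\Xi\|\le Ca^{-4}$.

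*One-particle estimate.* On mesh functions, $D_j$ has symbol $d_j(p)=(e^{iap_j}-1)/a$. Put $|d|^2=\sum_j|d_j|^2$. Shift one component of $p$ by $\pm i\mu$. This changes $d_j$ by $\mathcal O(\mu)$ and the symbol $\hat P$ of $P$ by $\mathcal O(\mu/\Lambda)$. Summing the geometric series shows that, at real $p$, $|\hat P|\le1/2$ when $|d|\ge7\Lambda$.

We use the inequality $\operatorname{Re}\,(\bar z+\delta_1)(z+\delta_2)\ge\frac12|z|^2-C|\delta_1|^2-C|\delta_2|^2$. The real part of the shifted symbol of $\Xi$ then has three contributions.

- The kinetic part is at least $-C(\mu|d|+\mu^2)$.
- The part proportional to $\kappa$ is at least $-C\kappa\mu^4$.
- The part proportional to $\kappa'$ is at least
$$\kappa'\Big[\tfrac12|1-\hat P|^2|d|^4-C\big(\mu^2\Lambda^{-2}|d|^4+\mu^2|d|^2+\mu^4\big)\Big]\ge\mu\Lambda\Big[\tfrac1{16}\big(|d|/\Lambda\big)^4-C\Big].$$

Their sum is at least $-C\mu\Lambda$. So $e^{-t\Xi}$, conjugated by an exponential weight of rate $\mu$ along any coordinate direction, has norm at most $e^{C\mu\Lambda t}$.

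Let $f$ be the normalised indicator of a mesh cell at $y'$, with a fixed spin. For $t\le\tau_0$ we have $\mu\Lambda t\le r^{0.076}$, while $\mu\sigma_0=r^{0.1}$. Hence
$$\|1_{B(y',\sigma_0/4)^c}\,e^{-t\Xi}f\|\le e^{-cr^{0.1}}.\tag{12}$$

*Passage to observables.* Let $\mathcal L'$ generate $\mathcal S$. For even $O'$, and $F$ supported in the clean ball, we claim that
$$[\mathsf c(F),\mathcal L'O']=\mathcal L'[\mathsf c(F),O']-[\mathsf c(\Xi F),O'].\tag{13}$$
The only Hamiltonian term not commuting with $\mathsf c(F)$ is $\hat\omega_a$, and $i[\mathsf c(F),\hat\omega_a]=-\mathsf c(i\omega_aF)$. For the jumps, write $\mathsf c_\alpha=\mathsf c(f_\alpha)$. The anticommutation relations give
$$[\mathsf c(F),J_\alpha^*O'J_\alpha]=J_\alpha^*[\mathsf c(F),O']J_\alpha+\langle F,f_\alpha\rangle O'\mathsf c_\alpha,\qquad[\mathsf c(F),J_\alpha^*J_\alpha]=\langle F,f_\alpha\rangle\mathsf c_\alpha.$$
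The parity operator in $J_\alpha$ supplies the sign in the first identity. Summing over $\alpha$ proves (13).

Let $X$ be the union of the mesh cells meeting $B(y,\sigma_0)$, and take $f$ as above in $X$. Let $1'$ be the indicator of the cells meeting $B(y',\sigma_0/2)$. Put $F_{t'}=1'e^{-(t-t')\Xi}f$ and $Z(t')=[\mathsf c(F_{t'}),\mathcal S_{t'}O]$. By (13),
$$\dot Z=\mathcal L'Z+\big[\mathsf c\big([1',\Xi]e^{-(t-t')\Xi}f\big),\mathcal S_{t'}O\big],\qquad Z(0)=0.$$
Since $\mathcal S$ is contractive, (12) gives $\|[\mathsf c(f),\mathcal S_tO]\|\le Ca^{-4}e^{-cr^{0.1}}$. Applying this to $O^*$ gives the same bound for $\mathsf c(f)^*$.

If instead $F$ is supported in $X$ and $\Pi F=0$, then $\Xi F=0$. By (13), $\mathsf c(F)$ and $\mathsf c(F)^*$ then commute with $\mathcal S_tO$. So $\mathcal S_tO$ acts trivially on these modes.

Finally, writing $O'$ as a $2\times2$ block matrix for a single mode $f$ gives
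$$[O']_{\mathbb Cf}\le2\|[\mathsf c(f),O']\|+\|[\mathsf c(f)^*,O']\|.$$
There are at most $Ca^{-3}$ mesh modes in $X$. Hence $[\mathcal S_tO]_{B(y,\sigma_0)}\le Ca^{-7}e^{-cr^{0.1}}\le\epsilon_0$. ∎

### C.3 Induction over scales

**Lemma C.2.** *(P$_j$) implies (Q$_j$). For $j<j_*$, (Q$_j$) implies (P$_{j+1}$).*

*Proof.* Under the hypotheses of (Q$_j$), put $\mathsf e(z)=\sup_{t\le\tau_j}[\mathcal S_tO]_{B(z,\sigma_j)}\le2$. Suppose that $B(z,2\sigma_j)\subset B(y,\sigma_j')$, and delete the level-$j$ terms meeting $B(z,2\sigma_j)$. Then (P$_j$), (10) and (11) give
$$\mathsf e(z)\le\epsilon_j+\tfrac12\sup_{|z'-z|\le3\sigma_j}\mathsf e(z').$$
Iterating $k=\lfloor\sigma_j'/(3\sigma_j)\rfloor$ times yields $\mathsf e(y)\le2\epsilon_j+2^{1-k}\le3\epsilon_j$.

For the second claim, divide $t\le\tau_{j+1}$ into at most $2q_j^{0.099}$ steps of length at most $\tau_j$. Suppose that before a step the observable is supported outside $B(y,\varrho)$, with $\varrho\le2\sigma_{j+1}$. Cover $B(y,\varrho-\sigma_j')$ by $Cq_j^{0.3}$ balls of radius $\sigma_j$ centred in it.

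After the step, apply $\mathbb E_X$, with $X$ the union of these balls. By (Q$_j$) this costs at most $Cq_j^{0.3}\epsilon_j$, and it does not increase the norm. Over all steps the radius shrinks by at most $2q_j^{0.099}\sigma'_j=\sigma_{j+1}/2$. Therefore
$$[\mathcal S_tO]_{B(y,\sigma_{j+1})}\le Cq_j^{0.4}\epsilon_j\le\epsilon_{j+1}.\qquad∎$$

**Lemma C.3.** *If $O$ is supported outside $B_L$, $\|O\|\le1$ and $t\le\tau$, then $[\mathcal T_tO]_{B_r}\le C\tau/b$.*

*Proof.* By the previous two lemmas, (Q$_{j_*}$) holds. We have $\tau\le\tau_{j_*}$ and $\sigma'_{j_*}\le r$. Each of $B_r$ and $B_{L/2}$ is covered by at most $b^7$ balls of radius $\sigma_{j_*}$ centred in it. Put $\epsilon_*=6b^7\epsilon_{j_*}$.

First delete all terms of level $j_*+1$. Then (Q$_{j_*}$) and (11) give
$$[\mathcal T_tO]_{B_{L/2}}\le\epsilon_*+4b^7\tau .$$

Next delete only those terms of level $j_*+1$ whose support meets $B_{2r}$. By Modification 1 they have $\ell\le br$, so they are supported in $B_{L/2}$. The remaining semigroup is $(j_*+1)$-clean in $B_{2r}$. Applying (Q$_{j_*}$) and (11) again,
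$$[\mathcal T_tO]_{B_r}\le\epsilon_*+4b^7\tau\,(\epsilon_*+4b^7\tau)\le C\tau/b.\qquad∎$$

### C.4 Proof of Proposition 2.1

For a probe state, define
$$\mathsf D(r,t)=\sup_O\big|\langle u(t),Ou(t)\rangle-\langle\psi,O\psi\rangle\big|,$$
where $O$ ranges over observables of norm at most $1$ supported outside $B_r$. By the spectral theorem and Lemma A.1(a),
$$\|u(t)-\psi_{s,t}\|^2\le T^{-1}A[e^{-is\delta\rho(g)}\psi]\le C/T.\tag{14}$$
The kick $e^{-is\delta\rho(g)}$ commutes with observables supported outside $B_{R_0}$. Hence $\mathsf D(r,0)\le CT^{-1/2}$ for all $r\ge R_0$.

Let $r\ge b^{1000}$ and $t'\le\tau$. Apply Lemma B.1 to both $u$ and $\psi$, and use Lemma C.3 to replace $\mathcal T_{t'}O$ by $\mathbb E_{B_r}\mathcal T_{t'}O$. This gives
$$\mathsf D(10br,t+t')\le\mathsf D(r,t)+C\tau b^{-0.4}.$$
This inequality involves only the true evolution. We may therefore iterate it, using a different absorbing evolution at each radius.

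Start from $r=b^{1000}R_0$. Any time $t\le T$ is reached in at most $Tb^{15}+1$ steps. The final radius is at most
$$R_0\,b^{1000}(10b)^{Tb^{15}+1}\le R_0\exp(T^{C_1})\le R$$
for an absolute constant $C_1$. The accumulated error is at most $CTb^{-0.4}\le T^{-1/2}$. Together with (14), this proves the proposition. ∎
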